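# On the ordinal form of Rademacher's theorem for monotone functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous monotone functionals that increase strictly along the unit of a separable and complete M-space of dimension at least two. Their lower and upper marginal prices depend only on the preference they represent. We show that, outside a meager and Gaussian null set, these prices are the least and the greatest expectation over a convex and compact set of priors. Conversely, given any σ-finite Borel measure, every Borel field of nonempty, convex, and compact sets of priors arises in this way almost everywhere. In particular, in $\mathbb R^n$ marginal rates of substitution can fail to exist almost everywhere, and they can agree almost everywhere with any Borel field of priors, integrable or not. We also construct two functionals that have no common point at which these rates exist. Finally, each quasiconcave functional in our class has an increasing transformation whose nonzero Clarke-Rockafellar differentials are, at every point, exactly its Greenberg-Pierskalla differentials. This last result fails on $\ell_\infty$.

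## 1 Introduction

Yaari [26] proposed to read the beliefs of a decision maker off the odds at which she accepts small bets. Much of the theory of choice under ambiguity builds on this idea and computes beliefs as differentials of a utility functional. Our aim is to determine what the preference alone implies about these odds at almost every act, without convexity and without assumptions on the slope of the utility.

Acts, measured in utils, form a separable and complete M-space $X$ with unit $e$ and dimension at least two. The results are of interest already for $X=\mathbb R^n$. A *utility* is a continuous and monotone functional $g$ that is strictly increasing along $e$. These are the functionals of the rational preferences of [6], with thick indifference classes excluded. Let $b(x,v)$ be the sure amount that the decision maker would pay at $x$ for the bet $v$. We call $g$ *ordinally differentiable* at $x$ if $b(x,tv)/t$ converges, as $t\downarrow0$, to a linear functional of $v$. In $\mathbb R^n$, this says that the indifference surface through $x$ has a tangent hyperplane at $x$.

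Theorems 1 and 2 give the exact ordinal counterpart of Rademacher's theorem. By Theorem 1, at almost every $x$ there is a convex and compact set of priors $D(x)$ such that
$$\liminf_{t\downarrow0}\frac{b(x,tv)}t=\min_{\xi\in D(x)}\langle\xi,v\rangle,\qquad \limsup_{t\downarrow0}\frac{b(x,tv)}t=\max_{\xi\in D(x)}\langle\xi,v\rangle\qquad\forall v\in X.$$
Small bets are therefore governed by a unanimity rule of the kind introduced by Bewley [3]. By Theorem 2, the sets $D(x)$ obey no other law: every Borel assignment $x\mapsto D(x)$ occurs almost everywhere for some utility. Sets with more than one element give preferences whose marginal rates of substitution exist almost nowhere. Singletons show that the classical integrability conditions (see Samuelson [25]) place no restriction on rates that are prescribed only almost everywhere.

Theorem 3 shows that no other notion of negligible set restores differentiability, since there are two utilities with no common point of ordinal differentiability. Theorem 4 relates the sets $D(x)$ to Clarke-Rockafellar differentials.

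The closest earlier work falls into four groups.

1. Ghirardato, Maccheroni, and Marinacci [12] and Ghirardato and Siniscalchi [13] obtain sets of priors from Clarke and Clarke-Rockafellar differentials, which depend on the utility chosen. For convex preferences, the Greenberg-Pierskalla differential [15] is an ordinal alternative (see also [23]). Our starting point is Cerreia-Vioglio, Maccheroni, and Marinacci [7, Theorem 1]. It shows that, for a monotone, continuous, and quasiconcave $g$, the two differentials agree after normalization and closure, provided that
$$\partial_{CR}g(x)\neq\emptyset\quad\text{and}\quad0\notin\partial_{CR}g(x).\tag{1}$$
In our setting, Theorem 4 removes (1) and the closure by a change of utility. Example 1 shows that this cannot be done on $\ell_\infty$.

2. Monotone functions are differentiable almost everywhere, by Chabrillac and Crouzeix [8] in $\mathbb R^n$ and, in the Gateaux sense, by Borwein, Burke, and Lewis [4] in separable Banach spaces. These theorems say nothing about the preference where the derivative vanishes. Ordinal notions of differentiability are studied by Neilson [20], Renou and Schlag [22], and Diasakos and Gerasimou [10].

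3. In $\mathbb R^n$, each indifference surface is a Lipschitz graph, so it has a tangent hyperplane at almost all of its points. Katok's example (see Milnor [18]) shows that a set can be null on every leaf of a foliation and still have full measure. The leaves in that example are smooth, so it does not decide whether tangent hyperplanes exist almost everywhere.

4. Alberti [1] and Moonens and Pfeffer [19] realize arbitrary measurable vector fields as gradients, respectively outside a set of small measure and almost everywhere. Their functions need not be monotone. The singleton case of Theorem 2 is a monotone and ordinal relative of these results. Csörnyei, Preiss, and Tišer [9] construct two Lipschitz functions with no common point of differentiability in a certain null set. In Theorem 3 the corresponding set is the whole space.

The proof of Theorem 1 adapts the porosity argument of Preiss and Zajíček [21], and its conclusion is in the spirit of the Denjoy-Young-Saks theorem. The construction behind Theorem 2 is a continuous and adaptive version of the classical ordering of the plane by interleaved digits. Theorem 4 uses Baire category in the manner of Borwein and Wang [5] and Giles and Sciffer [14].

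## 2 Mathematical preliminaries

### 2.1 Basic notions

Except in Example 1, $X$ is a separable and complete M-space with unit $e$ and dimension at least two. Equivalently, $X=C(S)$ for a compact metric space $S$ with at least two points. Thus $\|x\|\le r$ if and only if $-re\le x\le re$. We fix a countable dense $\mathbb Q$-linear subspace $V=\{z_1,z_2,\dots\}$ that contains $e$.

The set of *priors* is $\Delta=\{\xi\in X_+^*:\langle\xi,e\rangle=1\}$. It is convex and weak\* compact, and it separates the points of $X$. We metrize it by
$$d(\xi,\zeta)=\sum_{i\ge1}2^{-i}|\langle\xi-\zeta,v_i\rangle|,$$
where $\{v_i\}$ is dense in the unit ball.

A *Borel field* assigns to each $x\in X$ a nonempty, convex, and compact set $D(x)\subseteq\Delta$, in such a way that $x\mapsto\max_{\xi\in D(x)}\langle\xi,v\rangle$ is Borel for each $v$. This is the same as Borel measurability for the Hausdorff metric.

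A functional $m:X\to\mathbb R$ is *translation invariant* if $m(v+\lambda e)=m(v)+\lambda$ for all $v$ and $\lambda$. To prove that $m\le m'$ for two such functionals, it suffices to show that $m(v)>0$ implies $m'(v)\ge0$. We use this repeatedly.

A σ-finite Borel measure on $X$ is *quasi-invariant* if its null sets are preserved by the translations in some dense linear subspace. Lebesgue measure on $\mathbb R^n$ and nondegenerate Gaussian measures are examples. The next two lemmas are standard and are proved in the Appendix.

**Lemma 1** *Let $m:X\to\mathbb R$ be monotone, translation invariant, positively homogeneous, and superadditive. Then $D=\{\xi\in\Delta:\xi\ge m\}$ is the unique nonempty, convex, and compact subset of $\Delta$ such that $m(v)=\min_{\xi\in D}\langle\xi,v\rangle$ for all $v$.*

*If $K$ is a convex cone with $X_+\subseteq K$ and $-e\notin K$, this applies to $m_K(v)=\sup\{\lambda:v-\lambda e\in K\}$, and then $D=\{\xi\in\Delta:\xi\ge0\text{ on }K\}$.*

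**Lemma 2** *Let $A\subseteq X$ be closed. The set*
$$A^\flat=\Big\{x\in A:\limsup_{t\downarrow0}\frac{\operatorname{dist}(x+tw,A)}t>0\text{ for some }w\in X\Big\}$$
*is Borel, nowhere dense, and null for every quasi-invariant measure.*

### 2.2 Marginal prices

A *utility* is a continuous and monotone $g:X\to\mathbb R$ such that $g(x+te)>g(x)$ for all $x\in X$ and $t>0$. It is *normalized* if $g(te)=t$ for all $t$. Composing a utility $g$ with the inverse of $t\mapsto g(te)$ gives a normalized utility for the same preference.

For a continuous and monotone $g$, strict increase along $e$ is equivalent to
$$g(z_i+e/j)>g(z_i)\qquad\forall i,j\ge1.\tag{2}$$
Indeed, every order interval $[x,x+te]$ with $t>0$ contains a pair $z_i$, $z_i+e/j$.

Given a utility $g$, let $b(x,v)$ be the unique number such that
$$g(x+v-b(x,v)e)=g(x).$$
This is the benefit function of Luenberger [17]. It has the sign of $g(x+v)-g(x)$, and it is jointly continuous. As a function of $v$ it is monotone and translation invariant, hence 1-Lipschitz. The *lower* and *upper marginal prices* are
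$$\underline p(x;v)=\liminf_{t\downarrow0}\frac{b(x,tv)}t,\qquad\overline p(x;v)=\limsup_{t\downarrow0}\frac{b(x,tv)}t.$$
They are Borel in $x$. In $v$, they are monotone, translation invariant, positively homogeneous, and 1-Lipschitz. The *ordinal differential* of $g$ at $x$ is
$$\partial_Og(x)=\{\xi\in\Delta:\underline p(x;v)\le\langle\xi,v\rangle\le\overline p(x;v)\quad\forall v\in X\}.$$
All these objects depend only on the preference represented by $g$. We say that:

1. $x$ is a *Bewley point* of $g$ if $\partial_Og(x)\ne\emptyset$ and, for all $v$,
$$\underline p(x;v)=\min_{\xi\in\partial_Og(x)}\langle\xi,v\rangle,\qquad\overline p(x;v)=\max_{\xi\in\partial_Og(x)}\langle\xi,v\rangle;$$

2. $g$ is *ordinally differentiable* at $x$ if $x$ is a Bewley point and $\partial_Og(x)$ is a singleton.

At a Bewley point, a bet with positive expectation under every prior in $\partial_Og(x)$ is accepted at all small stakes. If its expectations take both signs, it is accepted at some arbitrarily small stakes and rejected at others.

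A nonzero Gateaux derivative at $x$ implies ordinal differentiability at $x$. In $\mathbb R^n$, the indifference surface through $x$ is the Lipschitz graph $\{x+v-b(x,v)e:v\perp e\}$, and ordinal differentiability means that it has a tangent hyperplane at $x$.

### 2.3 Nonsmooth differentials

For a utility $g$, the Clarke-Rockafellar derivative and differential [24] are
$$g^\uparrow(x;v)=\sup_{\varepsilon>0}\ \limsup_{y\to x,\ t\downarrow0}\ \inf_{\|v'-v\|\le\varepsilon}\frac{g(y+tv')-g(y)}t,\qquad\partial_{CR}g(x)=\{\xi\in X^*:\xi\le g^\uparrow(x;\cdot)\}.$$
By monotonicity, the infimum is attained at $v'=v-\varepsilon e$. A change of base point then gives
$$g^\uparrow(x;-v)=-\inf_{\varepsilon>0}g_\circ(x;v+\varepsilon e),\qquad\text{where}\quad g_\circ(x;v)=\liminf_{y\to x,\ t\downarrow0}\frac{g(y+tv)-g(y)}t.\tag{3}$$
The Greenberg-Pierskalla differential $\partial_{GP}g(x)$ consists of the $\xi\in X_+^*$ for which $g(y)>g(x)$ implies $\langle\xi,y\rangle>\langle\xi,x\rangle$. We write $\partial^N_{GP}g(x)=\Delta\cap\partial_{GP}g(x)$.

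Let $K_g$ be the set of all $v$ such that $g(y+tv)\ge g(y)$ for all $y\in X$ and $t>0$. Let $K_g(x)$ be the set of all $v$ for which this holds for all $y$ near $x$ and all small $t>0$. Both are convex cones to which Lemma 1 applies. Put
$$C^*(g)=\{\xi\in\Delta:\xi\ge0\text{ on }K_g\},\qquad C_g(x)=\{\xi\in\Delta:\xi\ge0\text{ on }K_g(x)\}.$$
The first is the set of relevant priors of [12] and [6]. The second is a version of the local set of priors of [13]. Since $\underline p(x;\cdot)\ge0$ on $K_g(x)$,
$$\partial_Og(x)\subseteq C_g(x)\subseteq C^*(g).\tag{4}$$

Let $C\subseteq\Delta$ be nonempty, convex, and compact. We call $g$ *$C$-monotone* if $g(y+v)\ge g(y)$ whenever $\min_{\xi\in C}\langle\xi,v\rangle\ge0$. As $K_g$ is closed, Lemma 1 shows that this holds if and only if $C^*(g)\subseteq C$.

## 3 Results

We begin with the restriction that every utility satisfies.

**Theorem 1** *Let $g$ be a utility. There is a meager Borel set $N$, null for every quasi-invariant measure, such that every $x\notin N$ is a Bewley point of $g$.*

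**Proof.** For $v\in V$ and $j\ge1$, consider the closed sets
$$A^+_{v,j}=\{x:g(x+tv)\ge g(x)\ \ \forall t\in[0,1/j]\},\qquad A^-_{v,j}=\{x:g(x-tv)\le g(x)\ \ \forall t\in[0,1/j]\}.$$
Let $N$ be the union of all the sets $(A^\pm_{v,j})^\flat$. By Lemma 2, $N$ has the stated properties.

Fix $x\notin N$. Let $v\in V$ satisfy $\underline p(x;v)>0$ or $\overline p(x;-v)<0$. We claim that, for each $w\in X$ and $\varepsilon>0$,
$$g(x+t(w+v+2\varepsilon e))\ge g(x+tw)\qquad\text{for all small }t>0.\tag{5}$$

If $\underline p(x;v)>0$, then $x\in A^+_{v,j}$ for some $j$. Since $x\notin N$, for all small $t$ there is $y\in A^+_{v,j}$ within $\varepsilon t$ of $x+t(w+\varepsilon e)$. Hence
$$g(x+tw)\le g(y)\le g(y+tv)\le g(x+t(w+v+2\varepsilon e)).$$
If $\overline p(x;-v)<0$, then $x\in A^-_{v,j}$ for some $j$. We take $y\in A^-_{v,j}$ within $\varepsilon t$ of $x+t(w+v+\varepsilon e)$ and obtain
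$$g(x+tw)\le g(y-tv)\le g(y)\le g(x+t(w+v+2\varepsilon e)).$$
This proves (5).

With $w=0$, (5) yields $\underline p(x;v)\ge0$. With $w=-v-2\varepsilon e$, it yields $\overline p(x;-v)\le0$. So, if one of the numbers $\underline p(x;v)$ and $-\overline p(x;-v)$ is positive, both are nonnegative. We apply this to $v-\lambda e$ for rational $\lambda$, and then use the density of $V$, to get
$$\overline p(x;-v)=-\underline p(x;v)\qquad\forall v\in X.\tag{6}$$

Next, if $v\in V$, $\underline p(x;v)>0$, and $\underline p(x;w)>0$, then (5) gives $\underline p(x;v+w)\ge0$. By translation invariance and density, $\underline p(x;\cdot)$ is superadditive. Lemma 1 and (6) show that $x$ is a Bewley point. ■

**Corollary 1** *Let $g$ be a utility and $x$ a Bewley point. For each $v\in X$, there is at most one price $\lambda$ such that $g(x+t(v-\lambda e))\le g(x)$ for all $t$ in a neighborhood of $0$. If $g$ is quasiconcave, then it is ordinally differentiable at $x$ and $\partial^N_{GP}g(x)=\partial_Og(x)$.*

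**Proof.** Such a price satisfies $\overline p(x;v)\le\lambda\le-\overline p(x;-v)=\underline p(x;v)$, so it is unique. If $g$ is quasiconcave, then $b(x,\cdot)$ is concave. Hence $\underline p(x;\cdot)=\overline p(x;\cdot)$ and $\partial_Og(x)$ is a singleton. Finally, a prior $\xi$ belongs to $\partial_{GP}g(x)$ if and only if $\xi\ge b(x,\cdot)$, that is, if and only if it is a supergradient of $b(x,\cdot)$ at $0$. ■

Thus the no-trade intervals of Dow and Werlang [11] are confined to a negligible set of acts, for every utility.

The converse of Theorem 1 needs three ancillary lemmas. The first erases the ranking inside finitely many thin layers of indifference surfaces and replaces it, in each layer, by an expected utility ranking.

**Lemma 3** *Let $f$ be a $C$-monotone utility and $\delta>0$. Let $\mathcal J$ be a nonempty finite family of disjoint compact intervals of length at most $\delta$, and let $\xi_J\in C$ for each $J\in\mathcal J$. There is a $C$-monotone utility $\tilde f$, Lipschitz if $f$ is, such that $\sup|\tilde f-f|\le\delta$ and:*

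1. *$\tilde f=\chi_J\circ\xi_J$ on $f^{-1}(J)$, where the functions $\chi_J:\mathbb R\to\mathbb R$ are continuous, strictly increasing, and have disjoint ranges;*

2. *if $f(x)\in J$ and $\langle\xi_J,v\rangle\ge0$, then*
$$f(x+v)\ge\min J\implies\tilde f(x+v)\ge\tilde f(x),\qquad f(x-v)\le\max J\implies\tilde f(x-v)\le\tilde f(x).$$

**Proof.** Let $a_J$ be the midpoint of $J$. Choose $\eta>0$ so that $2\eta$ is less than $\delta$ and less than the distance between any two midpoints. Put $\chi_J=a_J+\eta\tanh$, and
$$\Phi(s,y)=\chi_J(\langle\xi_J,y\rangle)\qquad\text{for }s\in J,\ y\in X.$$
Extend $\Phi(\cdot,y)$ continuously to $\mathbb R$, affinely between consecutive intervals and with slope one on the two remaining half-lines.

Then $\Phi$ is Lipschitz, it is nondecreasing in $s$, and $|\Phi(s,y)-s|\le\delta$. For fixed $s$, the function $\Phi(s,\cdot)$ is a constant plus a convex combination of the functions $\chi_J\circ\xi_J$, so it is a $C$-monotone utility. Hence $\tilde f(y)=\Phi(f(y),y)$ is a $C$-monotone utility that satisfies point 1. For point 2, if $f(x+v)\ge\min J$, then
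$$\tilde f(x+v)\ge\Phi(\min J,x+v)=\chi_J(\langle\xi_J,x+v\rangle)\ge\tilde f(x).$$
The other implication is symmetric. ■

We call $\tilde f$ a *refinement* of $f$. The prior used by a refinement depends on $x$ only through $f(x)$, whereas the field that we want to realize depends on all of $x$. The next lemma resolves this: each refinement lets the utility level record one more piece of information about $x$.

Fix a Borel probability $\mu$. Given a Borel map $h$ on $X$ with finitely many values, we say that $f$ *reads $h$ with error less than $\beta$* if $\mu\{H\circ f\ne h\}<\beta$ for some Borel $H:\mathbb R\to h(X)$.

**Lemma 4** *Let $f$ be a $C$-monotone utility that reads $h$ with error less than $\beta$. Let $\theta:X\to C$ be a function of $h$, and put $\ell(x)=\langle\theta(x),x\rangle$. Let $q$ be a Borel function on $\mathbb R$ with finitely many values. For each $\delta>0$, there are a refinement $\tilde f$ with $\sup|\tilde f-f|\le\delta$ and a Borel set $G$ with $\mu(X\setminus G)<\beta$ such that:*

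1. *for each $x\in G$, the level $f(x)$ is interior to an interval $J$ of the refinement, and $\xi_J=\theta(x)$;*

2. *$\tilde f$ reads $(h,q\circ\ell)$ with error less than $\beta$.*

**Proof.** Let $\nu$ be the law of $f$. Take $H$ as in the definition and $\beta'\in(0,1/2)$ such that $\mu\{H\circ f\ne h\}+2\beta'<\beta$. Choose compact sets $L_a\subseteq H^{-1}(a)$, for $a\in h(X)$, whose union has $\nu$-measure greater than $1-\beta'$.

Divide a bounded interval containing these sets into finitely many pieces, with endpoints that are not atoms of $\nu$. Make each piece shorter than $\delta$ and shorter than the distance between any two of the sets $L_a$. Shrink the pieces to disjoint compact intervals whose interiors lose less than $\beta'$ of the mass. Keep the intervals that meet some $L_a$. Each of them meets exactly one, and we label it by that $a$. Let $\xi_J$ be the value of $\theta$ that corresponds to the label of $J$, and apply Lemma 3.

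Let $G$ be the set of all $x$ such that $f(x)$ is interior to an interval with label $h(x)$. Then $\mu(X\setminus G)<\beta$ and point 1 holds. For $x\in G$ we have $\tilde f(x)=\chi_J(\ell(x))$. The functions $\chi_J$ are homeomorphisms onto disjoint intervals. Hence, on $G$, both $h$ and $\ell$ are Borel functions of $\tilde f$. This proves point 2. ■

The third lemma concerns limits. We say that $f$ *detects $\xi$ at $x$ with precision $k$ and margin $\gamma>0$* if there is $t\in(0,1/k]$ such that
$$f(x+tv)-\gamma\ge f(x)\ge f(x-tv)+\gamma\qquad\text{whenever }\|v\|\le1\text{ and }\langle\xi,v\rangle\ge1/k.$$
We call $x$ a *$\xi$-point* of $f$ if, near $x$, $f$ is a continuous and strictly increasing function of $\langle\xi,\cdot\rangle$. The $\xi$-points form an open set. A continuous and strictly increasing function on a compact interval has increments bounded away from zero over subintervals of a fixed length. Therefore:

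(∗) If $x$ is a $\xi$-point of $f$ and $k\ge1$, there is $\gamma>0$ such that $f$ detects $\xi$ with precision $k$ and margin $\gamma$ at all points near $x$.

A sequence $(f_k,\gamma_k)_{k\ge1}$ of utilities and positive numbers is *admissible* if, for all $k$,
$$\gamma_k\le\min_{i,j\le k}\big(f_k(z_i+e/j)-f_k(z_i)\big),\qquad\sup|f_{k+1}-f_k|\le2^{-k-2}\min\{\gamma_1,\dots,\gamma_k\}.$$
These conditions only require $\gamma_k$ to be small once $f_k$ is known, and the next step to be small once $\gamma_k$ is known.

**Lemma 5** *Let $(f_k,\gamma_k)$ be admissible, with each $f_k$ $C$-monotone. Then $f_k$ converges uniformly to a $C$-monotone utility $f$. Suppose that, along a subsequence, $f_k$ detects a prior $\xi_k$ at $x$ with precision $k$ and margin $\gamma_k$, and that $\xi_k\to\xi$. Then $\xi\in\partial_Of(x)$.*

**Proof.** The sequence is uniformly Cauchy, and $\sup|f-f_k|<\gamma_k/2$. Hence $f$ is continuous, $C$-monotone, and satisfies (2).

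Let $\|v\|\le1$ and $\langle\xi,v\rangle>0$. For all large $k$ in the subsequence, $\langle\xi_k,v\rangle\ge1/k$. So there is $t_k\in(0,1/k]$ with $f(x+t_kv)>f(x)>f(x-t_kv)$. It follows that $\overline p(x;v)\ge0\ge\underline p(x;-v)$. Homogeneity and translation invariance give $\underline p(x;\cdot)\le\xi\le\overline p(x;\cdot)$. ■

We can now prove the converse of Theorem 1. The set of relevant priors can be prescribed as well.

**Theorem 2** *Let $\mu$ be a σ-finite Borel measure on $X$. Let $C\subseteq\Delta$ be a convex and compact set that separates the points of $X$, and let $D$ be a Borel field with $D(x)\subseteq C$ for all $x$. There is a normalized utility $g$ such that $C^*(g)=C$ and, for $\mu$-almost every $x$,*
$$x\text{ is a Bewley point of }g\qquad\text{and}\qquad\partial_Og(x)=D(x).$$
*Moreover, given a normalized $C$-monotone utility $g_0$ and $\varepsilon>0$, we can require that $\sup|g-g_0|\le\varepsilon$.*

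**Proof.** Pick a point $x_0$ with $\mu\{x_0\}=0$, add a unit mass there, and redefine $D(x_0)=C$. By (4), it then suffices to produce a $C$-monotone $g$ with the other properties, since $C^*(g)=C$ will follow. Passing to an equivalent measure, we may assume that $\mu$ is a probability. If $g_0$ is not given, take any element of $C$.

By Castaing's theorem [2, Corollary 18.14], $D$ has countably many Borel selections whose values are dense in each $D(x)$. List them as $\pi_0,\pi_1,\dots$, repeating each one infinitely often. The set of cluster points of $(\pi_r(x))_r$ is then $D(x)$.

Let $\zeta_1,\zeta_2,\dots$ be dense in $C$. These functionals separate points. By the Lusin-Souslin theorem [16, Theorem 15.1], they generate the Borel σ-algebra of $X$.

*Step 1: the construction.* Starting from $f_0=g_0$, we perform refinements, grouped into finite rounds $r=0,1,\dots$. At the start of round $r$ we have a current utility $f$ and a map $\theta_r:X\to C$ with finitely many values. This map is a Borel function of $f$ and satisfies
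$$\mu\{d(\theta_r,\pi_r)>2^{-r}\}\le2^{-r}.\tag{7}$$
For $r=0$, any constant map will do. Define
$$\theta^0=\theta_r,\qquad\theta^i=(1-2^{-r})\theta_r+2^{-r}\zeta_i\quad(i\ge1),\qquad\ell_i(x)=\langle\theta^i(x),x\rangle.$$
Each $\zeta_i$ is a linear combination of $\ell_0$ and $\ell_i$, so the functions $\ell_i$ generate the Borel σ-algebra.

Let $q_M$ be truncation to $[-M,M]$ followed by rounding down to a multiple of $2^{-M}$. The finite algebras generated by $(q_M\circ\ell_0,\dots,q_M\circ\ell_M)$ increase with $M$ and generate the Borel σ-algebra. Hence, for some $M$, there is a $C$-valued function $\hat\theta$ of this vector such that
$$\mu\{d(\hat\theta,\pi_{r+1})>2^{-r-1}\}\le2^{-r-2}.$$

Put $\beta=2^{-r-2}/(M+1)$. The current utility reads $h=\theta_r$ without error. Apply Lemma 4 successively with $\theta=\theta^0,\dots,\theta^M$, always with $q=q_M$ and this $\beta$. This is allowed because each $\theta^i$ is a function of $\theta_r$, which remains a component of $h$.

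The resulting utility reads $(\theta_r,q_M\circ\ell_0,\dots,q_M\circ\ell_M)$, and so it reads $\hat\theta$, with error less than $\beta$. Let $\theta_{r+1}$ be this reading of $\hat\theta$. It is a Borel function of the new utility, and it satisfies (7) for $r+1$. This ends round $r$.

Number all the refinements consecutively. Refinement $k\ge1$ turns $f_{k-1}$ into $f_k$. Denote by $\vartheta_k$ and $G_k$ the map $\theta$ and the set $G$ in this application of Lemma 4. By the choice of $\beta$,
$$\sum_k\mu(X\setminus G_k)<\infty.$$
Each $x\in G_k$ is a $\vartheta_k(x)$-point of $f_k$, and $\vartheta_k$ has finitely many values. By (∗), for all small enough $\gamma_k$ there is a Borel set $G_k'\subseteq G_k$, with $\mu(G_k\setminus G_k')\le2^{-k}$, such that $f_k$ detects $\vartheta_k(x)$ at each $x\in G_k'$ with precision $k$ and margin $\gamma_k$.

The number $\delta$ in Lemma 4 is arbitrary. So we can choose the numbers $\gamma_k$ and the sizes of the refinements alternately, in such a way that $(f_k,\gamma_k)$ is admissible and the sizes sum to at most $\varepsilon/2$. From now on, let $f$ be the limit utility given by Lemma 5.

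*Step 2: the marginal prices of $f$.* If refinement $k$ belongs to round $r$, then $d(\vartheta_k,\theta_r)\le2^{1-r}$. By (7) and the Borel-Cantelli lemma, almost every $x$ has two properties: it belongs to $G_k'$ for all large $k$, and the set of cluster points of $(\vartheta_k(x))_k$ is $D(x)$. Fix such an $x$. Lemma 5 gives
$$D(x)\subseteq\partial_Of(x).\tag{8}$$

Now let $\min_{\xi\in D(x)}\langle\xi,v\rangle>0$. By the compactness of $C$, there is $k_0$ such that $x\in G_k$ and $\langle\vartheta_k(x),v\rangle>0$ for all $k\ge k_0$. The level $f_{k_0-1}(x)$ is interior to an interval $J$ of refinement $k_0$. So there is $t_0>0$ such that $f_{k_0-1}(x\pm tv)\in J$ for all $t\in(0,t_0)$. Point 2 of Lemma 3 gives
$$f_k(x+tv)\ge f_k(x)\ge f_k(x-tv)\qquad\forall t\in(0,t_0)\tag{9}$$
for $k=k_0$. If (9) holds for some $k\ge k_0$, then the same point, applied to the interval of refinement $k+1$ that contains $f_k(x)$, gives (9) for $k+1$. The number $t_0$ does not change.

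Hence (9) holds for $f$, so $\underline p(x;v)\ge0\ge\overline p(x;-v)$. By translation invariance,
$$\min_{\xi\in D(x)}\langle\xi,v\rangle\le\underline p(x;v)\le\overline p(x;v)\le\max_{\xi\in D(x)}\langle\xi,v\rangle\qquad\forall v\in X.$$
By (8), the two outer inequalities are equalities. By Lemma 1, $\partial_Of(x)=D(x)$, and $x$ is a Bewley point.

Finally, $\varphi(t)=f(te)$ is an increasing homeomorphism of $\mathbb R$ within $\varepsilon/2$ of the identity. The utility $g=\varphi^{-1}\circ f$ has all the required properties. ■

Theorem 1 and Theorem 2, with $C=\Delta$, yield the following characterization.

**Corollary 2** *Let $\mu$ be quasi-invariant. A correspondence from $X$ to $\Delta$ agrees $\mu$-almost everywhere with the ordinal differential of some utility if and only if it agrees $\mu$-almost everywhere with a Borel field.*

The next corollary spells out the two extreme cases in finite dimension.

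**Corollary 3** *Let $X=\mathbb R^n$, $n\ge2$, with Lebesgue measure.*

1. *For every Borel map $\pi:\mathbb R^n\to\Delta$, there is a utility whose indifference surface through almost every $x$ has a tangent hyperplane at $x$ with normal $\pi(x)$.*

2. *There is a utility, strictly increasing in each coordinate, whose indifference surface through almost every $x$ has no tangent hyperplane at $x$. Every utility for the same preference has zero gradient almost everywhere and violates (1) at every point.*

**Proof.** For point 1, take $C=\Delta$ and $D(x)=\{\pi(x)\}$.

For point 2, take a convex and compact set $C$ of strictly positive priors with nonempty interior in $\Delta$, and take $D\equiv C$. A $C$-monotone utility is strictly increasing in each coordinate. Any utility $u$ for the same preference is monotone, hence differentiable almost everywhere [8]. Its gradient vanishes almost everywhere, since a nonzero gradient implies ordinal differentiability.

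If $u$ satisfied (1) at $x$, then $u_\circ(x;e)>0$ by [7, Lemma 5]. The gradient would then be nonzero wherever it exists near $x$, a contradiction. ■

The most irregular case is also the typical one.

**Corollary 4** *Let $\mu$ be a Borel probability on $X$. The normalized utilities form a Baire space under the metric $\min\{1,\sup|g-g'|\}$. Those for which $\partial_Og=\Delta$ holds $\mu$-almost everywhere form a dense $G_\delta$ subset.*

**Proof.** By (2), the normalized utilities are a $G_\delta$ subset of the complete space of normalized, continuous, and monotone functionals. Density follows from Theorem 2.

The equality $\partial_Og(x)=\Delta$ holds if and only if, for each $j\ge1$ and each $v\in V$ with $\max_{\xi\in\Delta}\langle\xi,v\rangle>0$, there are $t,t'\in(0,1/j)$ such that $g(x+tv)>g(x)>g(x-t'v)$. For fixed $j$ and $v$, the points $x$ with this property form an open set. By Fatou's lemma, its measure is lower semicontinuous in $g$. So this measure equals one on a $G_\delta$ set of utilities. ■

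Theorem 2 rules out an ordinal Rademacher theorem for every nonzero σ-finite Borel measure. The next result rules it out for every proper ideal of negligible sets.

**Theorem 3** *There are normalized utilities $g$ and $g'$ on $X$ that have no common point of ordinal differentiability. If $X=\mathbb R^n$, both can be taken strictly increasing in each coordinate, with the points of ordinal differentiability of $g$ forming a set of Hausdorff dimension $n-1$.*

**Proof.** We first treat the two-dimensional M-space. Choose coordinates $(s,h)$ in which $e=(1,0)$ and the priors are the functionals $s+ah$, with $a\in[-1,1]$. Let $C$ and $C'$ be the sets of priors with $a\in[-1,-1/2]$ and $a\in[1/2,1]$, respectively.

Let $f$ be a $C$-monotone utility and $f'$ a $C'$-monotone utility. Assume that both are Lipschitz and within bounded distance of a prior.

*Step 1: opening $f'$ along a level curve of $f$.* Let $\Gamma$ be a level set of $f$, and let $\zeta\in C'$. The set $\Gamma$ is the graph of a function $s=s(h)$ on $\mathbb R$. A chord of $\Gamma$ cannot have positive expectation under all priors in $C$, nor negative expectation under all of them. So its slope lies in $[1/2,1]$.

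When $h$ increases by $\sigma>0$ along $\Gamma$, each prior in $C'$ therefore increases by an amount in $[\sigma,2\sigma]$. It follows that $f'$ is strictly increasing along $\Gamma$, and that $\zeta$ is an increasing bi-Lipschitz map of $\Gamma$ onto $\mathbb R$.

Let $P(x)$ be the point of $\Gamma$ at which $\zeta$ takes the value $\langle\zeta,x\rangle$. Then $f'\circ P$ is a continuous and strictly increasing function of $\zeta$. Write $x-P(x)=\tau(x)w$, where $w$ is a unit vector in $\ker\zeta$. For $\eta>0$, define
$$f'_\eta(x)=\begin{cases}f'(x-\eta w)&\text{if }\tau(x)\ge\eta,\\ f'(P(x))&\text{if }|\tau(x)|\le\eta,\\ f'(x+\eta w)&\text{if }\tau(x)\le-\eta.\end{cases}$$
This function is Lipschitz, and $\sup|f'_\eta-f'|\le\eta\operatorname{Lip}(f')$. At each point it agrees with one of three $C'$-monotone utilities. By Lemma 6 of the Appendix, applied along lines, it is itself a $C'$-monotone utility.

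Every point of $\Gamma$ is a $\zeta$-point of $f'_\eta$. Moreover, let $L$ be a compact set of $\zeta$-points of $f'$ that is disjoint from $\Gamma$. For small $\eta$, we have $|\tau|>\eta$ on $L$, and the sets $L\pm\eta w$ consist of $\zeta$-points of $f'$. So $L$ consists of $\zeta$-points of $f'_\eta$.

*Step 2: the iteration.* Let $\xi_k$ cycle with period three through three distinct elements of $C$. Let $\zeta_k$ do the same in $C'$. Let $Q_k$ be the closed ball of radius $k$ about the origin. Start from $f_0=\xi_1$ and $f_0'=\zeta_1$.

At stage $k\ge1$ we are given $f_{k-1}$, $f'_{k-1}$, and a tolerance $\delta>0$. Choose levels $c_0<\dots<c_M$, with gaps at most $\delta$, such that $f_{k-1}(Q_k)\subseteq(c_0,c_M)$. Put $\Gamma_i=\{f_{k-1}=c_i\}$.

Apply Step 1 with $\zeta=\zeta_k$ along $\Gamma_0,\dots,\Gamma_M$ in turn, each time with $\eta$ small enough. We obtain $f'_k$, within $\delta$ of $f'_{k-1}$, for which the compact set $Q_k\cap\bigcup_i\Gamma_i$ consists of $\zeta_k$-points. This set has finite length. So it is contained in a finite union $U_k$ of open balls such that $\overline{U_k}$ consists of $\zeta_k$-points of $f_k'$ and the radii $\rho$ of the balls satisfy
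$$\sum\rho^{1+1/k}<2^{-k}.\tag{10}$$

The compact set $f_{k-1}(Q_k\setminus U_k)$ contains none of the levels $c_i$. Choose compact intervals $J_i\subseteq(c_{i-1},c_i)$ whose interiors cover it. Let $f_k$ be the refinement of $f_{k-1}$ that uses the prior $\xi_k$ on all these intervals. Then $Q_k\setminus U_k$ consists of $\xi_k$-points of $f_k$.

By (∗) and compactness, for all small enough $\gamma_k$ the following hold with precision $k$ and margin $\gamma_k$:

- $f_k$ detects $\xi_k$ at every point of $Q_k\setminus U_k$;
- $f_k'$ detects $\zeta_k$ at every point of $U_k$.

Choose the numbers $\gamma_k$ and the tolerances so that both $(f_k,\gamma_k)$ and $(f_k',\gamma_k)$ are admissible. Let $g$ and $g'$ be the normalizations of the two limits.

*Step 3: conclusion.* Fix any $x$. For each large $k$, either $x\in Q_k\setminus U_k$ or $x\in U_k$. In each residue class of $k$ modulo three, one of these alternatives holds infinitely often. Two of the three classes share an alternative. By Lemma 5, one of the sets $\partial_Og(x)$ and $\partial_Og'(x)$ contains two distinct priors. So $g$ and $g'$ are not both ordinally differentiable at $x$.

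If $x$ lies in only finitely many sets $U_k$, then $\partial_Og(x)$ contains three distinct priors. By (10), the remaining points form a set of Hausdorff dimension at most one.

For a general $X$, take distinct priors $\xi,\zeta$ and put $Tx=\frac12(\langle\xi+\zeta,x\rangle,\langle\xi-\zeta,x\rangle)$. This map is positive, unit preserving, and onto the plane. The price of $v$ at $x$ under $g\circ T$ is the price of $Tv$ at $Tx$ under $g$, and likewise for $g'$. So $g\circ T$ and $g'\circ T$ have no common point of ordinal differentiability.

In $\mathbb R^n$, taking $\xi$ and $\zeta$ strictly positive makes both utilities strictly increasing in each coordinate. The differentiability set of $g\circ T$ has dimension at most $1+(n-2)$. It has dimension at least $n-1$, by Rademacher's theorem applied to one indifference surface. ■

**Remark 1** The last argument applies to every utility on $\mathbb R^n$. So the dimension $n-1$ is the least possible, and one utility is never enough. Given an aggregate endowment $\omega$, the utilities $g$ and $y\mapsto-g'(\omega-y)$ define an Edgeworth box in which there is no allocation where both consumers have marginal rates of substitution.

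We now return to the question of [7]. A suitable choice of utility makes the Clarke-Rockafellar differential ordinal at all points at once.

**Theorem 4** *Let $g$ be a utility. There is an increasing homeomorphism $\varphi$ of $\mathbb R$ such that $u=\varphi\circ g$ satisfies*
$$\partial_{CR}u(x)=\{\lambda\xi:\lambda\ge0,\ \xi\in C_g(x)\}\qquad\forall x\in X.\tag{11}$$
*Outside a meager set, $C_g(x)=\partial_Og(x)$. If $g$ is quasiconcave, then*
$$\partial_{CR}u(x)\setminus\{0\}=\partial_{GP}u(x)\qquad\forall x\in X.$$

**Proof.** Let $\mathcal F$ be the set of continuous nondecreasing $\varphi:\mathbb R\to\mathbb R$ with $\sup|\varphi-\mathrm{id}|\le1$. It is convex, and complete for the uniform metric. With $u=\varphi\circ g$, consider the following countable list of open conditions on $\varphi$:

(a) for rationals $c<c'$: $\varphi(c)<\varphi(c')$;

(b) for $y\in V$ and $j\ge1$: $u(y+te)-u(y)<t/j$ for some $t\in(0,1/j)$;

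(c) for $y,v\in V$, $j\ge1$, and rational $\tau>0$ with $g(y+\tau v)<g(y)$: there are $0\le t<t'\le\tau$ such that $u(y+t'v)-u(y+tv)<-j(t'-t)$.

Each condition is dense. For (a), replace $\varphi$ by $(1-\varepsilon)\varphi+\varepsilon\,\mathrm{id}$. For (b), do the same and then make the function constant on a very small interval around $g(y)$. For (c), subdivide $[0,\tau]$ to find $t<t'$ with $t'-t<\varepsilon/j$ and $g(y+t'v)<g(y+tv)$. Take $\psi\in\mathcal F$ that increases by at least one between these two levels, and replace $\varphi$ by $(1-\varepsilon)\varphi+\varepsilon\psi$.

By Baire's theorem, some $\varphi$ satisfies all the conditions. By (a), it is a homeomorphism.

Fix $x$, and let $m=m_{K_g(x)}$ be as in Lemma 1. By (b) and the density of $V$, we have $u_\circ(x;e)\le0$. Monotonicity then gives $u_\circ(x;v)\le0$ for all $v$. If $m(v)>0$, then $v\in K_g(x)$, and so $u_\circ(x;v)=0$.

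If $m(v)<0$, choose $v'\in V$ with $v'\ge v$ and $m(v')<0$. Then $v'\notin K_g(x)$. By continuity, there are $y\in V$ arbitrarily close to $x$ and arbitrarily small rational $\tau>0$ with $g(y+\tau v')<g(y)$. By (c), $u_\circ(x;v)\le u_\circ(x;v')=-\infty$.

By (3), $u^\uparrow(x;-v)$ equals $0$ if $m(v)\ge0$ and $+\infty$ otherwise. Thus $\partial_{CR}u(x)$ consists of the functionals that are nonnegative on $\{m\ge0\}$. By Lemma 1, this is (11).

Next, let $x$ be a Bewley point that lies on the boundary of none of the closed sets $A^+_{v,j}$ in the proof of Theorem 1. This excludes only a meager set. If $v\in V$ and $\underline p(x;v)>0$, then $x$ is interior to some $A^+_{v,j}$, so $v\in K_g(x)$. Hence $\underline p(x;\cdot)\le m$. Lemma 1 and (4) give $C_g(x)=\partial_Og(x)$.

Finally, let $g$ be quasiconcave and $x$ arbitrary. Since $\partial_{GP}u(x)=\partial_{GP}g(x)$ is a cone that does not contain $0$, it suffices to prove that $C_g(x)=\partial^N_{GP}g(x)$.

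Let $\xi\in C_g(x)$ and $g(z)>g(x)$. For small $\varepsilon>0$, the vector $v=z-x-\varepsilon e$ satisfies $g(y+v)>g(y)$ for all $y$ near $x$. By quasiconcavity, $v\in K_g(x)$. So $\langle\xi,z-x\rangle\ge\varepsilon$, and $\xi\in\partial^N_{GP}g(x)$.

Conversely, let $\xi\in\partial^N_{GP}g(x)$ and $v\in K_g(x)$. For some $t>0$ and all $\varepsilon>0$, we have $g(x+tv+\varepsilon e)>g(x)$. Thus $t\langle\xi,v\rangle+\varepsilon>0$ for all $\varepsilon>0$, and $\xi\in C_g(x)$. ■

The utility in Theorem 4 violates (1) at every point, because $0\in\partial_{CR}u(x)$. The theorem therefore complements [7, Theorem 1], which concerns a given functional and needs no separability. Here separability cannot be dropped.

**Example 1** Let $X$ be $\ell_\infty$, or its subspace $B_0(\mathbb N,2^{\mathbb N})$ of simple functions. Let $\Psi$ be the set of increasing homeomorphisms $\psi$ of $\mathbb R$ with $t+1\le\psi(t)\le t+2$. It has the cardinality of the continuum. By the Fichtenholz-Kantorovich theorem, there is an independent family $\{A_\psi\}_{\psi\in\Psi}$ of subsets of $\mathbb N$.

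Extend the fair coin-tossing measure on the algebra that they generate to a finitely additive probability $P$ on $2^{\mathbb N}$. Under $P$, the functions $r_\psi=2\cdot1_{A_\psi}-e$ are orthonormal and have mean zero. Put $P_\psi=(1+r_\psi)P\in\Delta$ and
$$g(x)=\min\Big\{\langle P,x\rangle,\ \inf_{\psi\in\Psi}\psi(\langle P_\psi,x\rangle)\Big\}.$$
Given $x_0$, Bessel's inequality shows that $|\langle P,r_\psi x_0\rangle|\ge1/2$ for only finitely many $\psi$. For all the other $\psi$, we have $\psi(\langle P_\psi,x\rangle)\ge\langle P,x\rangle$ whenever $\|x-x_0\|\le1/2$. So $g$ is locally a finite minimum, and it is a normalized quasiconcave utility.

Any utility for the same preference is $u=\varphi\circ g$, with $\varphi$ continuous and strictly increasing. Choose $\psi\in\Psi$ such that
$$\varphi(\psi(t))=\varphi(-3/2)+(t+3)^3\qquad\text{for }t\text{ near }-3.$$
At $x=-3r_\psi$, the term of $g$ indexed by $\psi$ equals $-3/2$, and all the other terms are nonnegative. Hence, near $x$,
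$$u(y)=\varphi(-3/2)+(\langle P_\psi,y\rangle+3)^3.$$
It follows that $\partial_{CR}u(x)=\{0\}$, while $P_\psi\in\partial_{GP}u(x)$. Thus no utility for this preference makes the two differentials agree everywhere, even after normalization and closure.

## 4 Appendix

**Proof of Lemma 1.** By the Hahn-Banach theorem, $m$ is the pointwise minimum of the linear functionals $\xi\ge m$. Each such $\xi$ is positive, since $m\ge0$ on $X_+$. It satisfies $\langle\xi,e\rangle=1$, since $m(\pm e)=\pm1$. So these functionals form a nonempty, closed, and convex subset of $\Delta$. Uniqueness follows by separation.

For a cone $K$ as in the statement, $X_+\subseteq K$ gives $m_K(v)\ge-\|v\|$. If $v-\lambda e\in K$ for some $\lambda>\|v\|$, then $(\|v\|-\lambda)e\in K$, which is excluded. So $m_K$ is finite, and the four properties are immediate. A prior dominates $m_K$ if and only if it is nonnegative on $K$. ■

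**Proof of Lemma 2.** The upper limit that defines $A^\flat$ is Borel in $x$ and 1-Lipschitz in $w$. Let $B_w$ be the set of all $x\in A$ at which it is positive. Then $A^\flat=\bigcup_{w\in W}B_w$ for every countable dense set $W\subseteq X$. So $A^\flat$ is Borel. It is contained in the boundary of the closed set $A$, so it is nowhere dense.

Let $\mu$ be quasi-invariant, and choose $W$ in the subspace whose translations preserve its null sets. On a line parallel to $w\in W$, no point of $B_w$ is a point of density of $A$. By the Lebesgue density theorem, $B_w$ is null on each such line. Fubini's theorem gives $\int\mu(B_w+tw)\,dt=0$. Hence some translate $B_w+tw$ is null, and so is $B_w$. ■

**Lemma 6** *Let $F:\mathbb R\to\mathbb R$ be continuous. Suppose that at each point it agrees with one of finitely many continuous nondecreasing functions $F_i$. Then $F$ is nondecreasing. It is strictly increasing if all the $F_i$ are.*

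**Proof.** Suppose that $t_0<t_1$ and $F(t_0)>F(t_1)$. Let $t^*$ be the last point of $[t_0,t_1]$ at which $F\ge F(t_0)$. There are an index $i$ and points $s_j\downarrow t^*$ in $(t^*,t_1]$ such that $F(s_j)=F_i(s_j)$. By continuity,
$$F(t^*)=F_i(t^*)\le F_i(s_j)=F(s_j),$$
which contradicts the choice of $t^*$. So $F$ is nondecreasing. If $F$ is constant on a nondegenerate interval, then some $F_i$ takes the same value at two of its points. ■
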